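# The Price of Global Convergence and Completeness in Riemannian Optimization over Symmetric Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well conditioned a Riemannian metric on the symmetric positive definite (SPD) matrices can be. Let $\kappa$ be the condition number of the minimizer. For least-squares objectives, the Riemannian Hessian has condition number of order $\kappa^2$ under the Affine-Invariant and Log-Euclidean metrics, of order $\kappa$ under the Bures–Wasserstein metric, and of order one under the Alpha-Procrustes metric $\mathrm{AP}_1$. We show that each improvement has an unavoidable cost, and we find the exact thresholds among all smooth metrics.

A metric with conditioning $O(\omega(\kappa))$ and globally convergent steepest descent trajectories exists if and only if $\omega$ is unbounded. An orthogonally invariant one exists if and only if $\int^\infty\omega(t)t^{-2}dt=\infty$, and this condition is also necessary for closed-form metrics. A complete metric with nonnegative Ricci curvature, or one for which the trace is geodesically convex, exists if and only if $\int^\infty\sqrt{\omega(t)}\,t^{-2}dt=\infty$.

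We also show that steepest descent along $\mathrm{AP}_1$ geodesics can fail for every step-size rule. However, when the $\mathrm{AP}_1$ update formula is continued through the boundary of the cone, the fixed-step method converges linearly from every initial point, at a rate independent of $\kappa$.

## 1 Introduction

Covariance estimation, metric learning and diffusion imaging lead to optimization problems on the cone $\mathrm{Sym}_{++}(n)$ of SPD matrices [1]. Riemannian optimization treats the cone as a manifold and follows the gradient of a chosen metric [2]. The metric has two tasks. It preconditions the objective near the minimizer, and it must keep the method from stalling at the boundary of the cone.

Recent comparisons of metrics concentrate on the first task. Let $\kappa(P)=\lambda_{\max}(P)/\lambda_{\min}(P)$, and suppose that the Euclidean Hessian at the minimizer $P^\star$ is well conditioned. Under the Affine-Invariant (AI) and Log-Euclidean (LE) metrics [1, 3], the Riemannian Hessian has condition number of order $\kappa(P^\star)^2$. Under the Bures–Wasserstein (BW) metric [4], Han, Mishra, Jawanpuria and Gao [5] showed that the order drops to $\kappa(P^\star)$.

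Zhou, Yano and Sugiyama [6] removed the dependence altogether with the member $\alpha=1$ of the Alpha-Procrustes (AP) family [7]. They also established nonnegative curvature and a geodesic convexity principle for this family. Their convergence guarantees are local. Li, Mishra, Jawanpuria and Mostajeran [8] subsequently bounded the conditioning of homogeneous kernel metrics from below in terms of their degree.

These results concern particular families. Moreover, AI and LE are complete, whereas BW and $\mathrm{AP}_1$ are not. This leaves open whether some metric combines the conditioning of $\mathrm{AP}_1$ with good global behavior and, if not, what the best compromise is. We answer both questions. Our contributions are the following.

1. No metric with bounded conditioning is globally convergent. Failure occurs on a weighted least-squares problem started at the identity (Theorem 2). On the other hand, any unbounded growth, however slow, is achieved by a complete and globally convergent metric (Theorem 3).

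2. For orthogonally invariant metrics and for closed-form metrics, global convergence forces essentially linear growth in $\kappa$ (Theorem 6). This is sharp (Proposition 7). Thus the exponent of BW cannot be improved in these classes, and every $\mathrm{AP}_\alpha$ with $\alpha>1/2$ fails (Corollary 8).

3. For complete metrics, nonnegative Ricci curvature forces essentially quadratic growth (Theorem 9). So does geodesic convexity of the trace or of a single least-squares objective (Theorem 10). Thus the exponent of LE and AI cannot be improved in these classes.

4. The closed-form $\mathrm{AP}_1$ update evades these obstructions when its steps may pass through the boundary. With a fixed step size, it converges globally at a rate independent of $\kappa(P^\star)$, even for singular $P^\star$ (Theorem 12).

Several ingredients are classical. Stalling at a constraint is the jamming phenomenon studied by Wolfe [9]. The convergence argument in Proposition 7 is that of Alvarez, Bolte and Brahic [10] for Hessian metrics. Theorem 9 adapts the length–area method used to determine the conformal type of a manifold [11]. The block structure of invariant metrics is described in [12].

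Rates independent of $\kappa(P^\star)$ are known for projected gradient descent and, locally, for preconditioned factorization methods [13]. Theorem 12 does not improve on their complexity. Its content is that the unmodified $\mathrm{AP}_1$ iteration has such a rate globally, although its continuous-time limit need not converge.

The paper is organized as follows. Section 2 gives the definitions and states the classification. Section 3 treats general metrics, Section 4 invariant and closed-form metrics, and Section 5 complete metrics. Section 6 analyzes the fixed-step $\mathrm{AP}_1$ method.

## 2 Riemannian Metrics and Their Hessian Condition Numbers

Fix $n\ge2$ and let $d=n(n+1)/2$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\delta(P)=\lambda_{\min}(P)$. Metrics are smooth on $\mathrm{Sym}_{++}(n)$, and objectives are smooth on $\mathrm{Sym}(n)$. Constants may depend on $n$.

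Write a metric as $g_P(X,Y)=\langle X,M_PY\rangle$, and set
$$
A_P=M_P^{-1},\qquad \chi_g(P)=\lambda_{\max}(M_P)/\lambda_{\min}(M_P).
$$
Then $\operatorname{grad}f(P)=A_P\nabla f(P)$, and the Riemannian Hessian at a critical point $P^\star$ is $A_{P^\star}\nabla^2f(P^\star)$. For $f(P)=\frac12\|P-P^\star\|^2$, its condition number equals $\chi_g(P^\star)$. At any nondegenerate minimizer, it lies within a factor $\kappa(\nabla^2f(P^\star))$ of $\chi_g(P^\star)$.

**Definition 1 (Conditioning profile).** Let $\omega:[1,\infty)\to[1,\infty)$ be continuous and nondecreasing. A metric $g$ has *profile* $\omega$ if $\chi_g(P)\le C\omega(\kappa(P))$ for some $C\ge1$ and all $P$.

**Definition 2 (Global convergence).** A *descent trajectory* is a maximal forward solution of $\dot P=-\operatorname{grad}f(P)$ in $\mathrm{Sym}_{++}(n)$. A metric is *globally convergent* if, for every strongly convex $f$ on $\mathrm{Sym}(n)$ whose minimizer $P^\star$ is positive definite, every descent trajectory converges to $P^\star$.

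Convexity is meant in the Euclidean sense unless it is called geodesic.

**Definition 3 (Invariant and closed-form metrics).** A metric is *invariant* if $P\mapsto QPQ^\top$ is an isometry for every $Q\in O(n)$. It is *closed-form* if $P\mapsto M_P$ is definable in an o-minimal expansion of the real field.

By Wilkie's theorem [14], a metric is closed-form if it is built from finitely many algebraic operations, eigenvalue or Cholesky decompositions, real powers, exponentials and logarithms. This includes all the metrics named in Section 1.

**Theorem 1 (Optimal conditioning).** *Let $\omega$ be as in Definition 1.*

1. *A globally convergent metric with profile $\omega$ exists if and only if $\omega$ is unbounded.*
2. *A globally convergent invariant metric with profile $\omega$ exists if and only if*
$$\int_1^\infty\frac{\omega(t)}{t^2}\,dt=\infty.\tag{1}$$
*Condition (1) is also necessary for globally convergent closed-form metrics.*
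3. *A complete metric with nonnegative Ricci curvature and profile $\omega$ exists if and only if*
$$\int_1^\infty\frac{\sqrt{\omega(t)}}{t^2}\,dt=\infty.\tag{2}$$
4. *A complete metric with profile $\omega$ for which $\operatorname{tr}P$ is geodesically convex exists if and only if (2) holds.*

*In parts 1 and 2 the metric can be chosen complete. In parts 3 and 4 it can be chosen flat and invariant.*

For $\omega(t)=t^p$, the four conditions read $p>0$, $p\ge1$, $p\ge2$ and $p\ge2$. The criteria also resolve logarithmic factors. For example, in part 2 the growth $\kappa/\log\kappa$ is attainable and $\kappa/\log^2\kappa$ is not.

The proof occupies Sections 3–5 and uses three elementary facts.

First, $\langle G,A_PG\rangle$ is at least $\lambda_{\min}(A_P)\|G\|^2$ and at least $\|A_PG\|^2/\lambda_{\max}(A_P)$. Hence, along a descent trajectory,
$$
-\tfrac{d}{dt}f(P)\ge\chi_g(P)^{-1/2}\|\nabla f(P)\|\,\|\dot P\|.\tag{3}
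$$

Second, if $g$ has profile $\omega$, then on the set $\lambda_{\max}(P)\le R$,
$$
\chi_g(P)\le K(\delta(P)),\qquad K(\delta):=C\omega(R/\delta).\tag{4}
$$
The function $K\ge1$ is continuous and nonincreasing. It is integrable at $0$ exactly when (1) fails, and $\sqrt K$ is integrable at $0$ exactly when (2) fails.

Third, the metric $\operatorname{Tr}(A_P)\operatorname{tr}(P^{-2})\,g_P$ dominates the AI metric and is therefore complete. It has the same $\chi_g$ and the same unparametrized descent trajectories as $g$, and it is invariant if $g$ is. This proves the completeness assertion for parts 1 and 2.

We also use LaSalle's principle: a descent trajectory confined to a compact subset of $\mathrm{Sym}_{++}(n)$ exists for all time, and its accumulation points are critical.

## 3 Global Convergence under General Metrics

In this section, we prove part 1 of Theorem 1.

### 3.1 Example: weighted least squares

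The obstruction already appears for the first type of benchmark in [6], with the initialization used there.

**Theorem 2 (Bounded conditioning excludes global convergence).** *Suppose that $\chi_g\le K$ for a constant $K$. There are $P^\star\in\mathrm{Sym}_{++}(n)$ and a symmetric matrix $S$ with positive entries such that the descent trajectory of*
$$f(P)=\tfrac12\|S\odot(P-P^\star)\|^2$$
*started at $I$ does not converge to $P^\star$.*

*Proof.* Let $b=24\sqrt K$. Let $P^\star$ agree with $I$ except that $P^\star_{11}=2b^2$ and $P^\star_{12}=P^\star_{21}=b$. Then $P^\star\succ0$. Let all entries of $S$ be $1$ except $S_{11}=1/(2b^2)$. If $r(P)$ is the norm of $P-P^\star$ with its $(1,1)$ entry deleted, then
$$
f(P)=\tfrac12r(P)^2+\tfrac12\bigl(P_{11}/(2b^2)-1\bigr)^2,\qquad \|\nabla f(P)\|\ge r(P).
$$

Consider $B=\{P\succ0:\|P-I\|\le b^2/8\}$. If $P\succ0$ and $r(P)<1$, then
$$P_{11}>P_{12}^2/P_{22}>(b-1)^2/2>1+b^2/8.$$
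Hence $r\ge1$ on $B$. The second term of $f$ is at most $1/2$ on $B$, so $f\le r^2\le\|\nabla f\|^2$ there.

By (3), $\|\dot P\|\le-2\sqrt K\,\frac{d}{dt}\sqrt f$ while the trajectory is in $B$. Its length up to the first exit is therefore at most
$$2\sqrt{Kf(I)}\le2\sqrt{2K}\,b<b^2/8.$$
So it never leaves $B$, whereas $r(P^\star)=0$. ∎

### 3.2 A metric with arbitrarily slow growth

Call $\bar P\succeq0$ a *KKT point* of $f$ if $\nabla f(\bar P)\succeq0$ and $\langle\nabla f(\bar P),\bar P\rangle=0$. For convex $f$, these are the minimizers over the closed cone.

**Theorem 3 (Unbounded conditioning suffices).** *If $\omega$ is unbounded, there is a complete metric with profile $\omega$ such that, for every smooth $f$, every bounded descent trajectory has a KKT accumulation point. In particular, this metric is globally convergent.*

The metric slows down motion toward the boundary and couples it to one tangential direction. This direction rotates rapidly as the boundary is approached. A trajectory can pass through a full rotation over a short distance only if its gradient is almost normal to the boundary.

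*Proof.* **Step 1: a depth function.** Define $u(P)>0$ by
$$\operatorname{tr}P=u+u^3\operatorname{tr}P^{-1}.$$
By the implicit function theorem, $u$ is smooth and $\nabla u$ is a positive multiple of
$$\nu(P)=\frac{I+u^3P^{-2}}{\|I+u^3P^{-2}\|}\succ0.$$
A bounded set on which $u$ is bounded away from zero is relatively compact in $\mathrm{Sym}_{++}(n)$.

Let $(P_j)$ be bounded with $u(P_j)\to0$. We claim that
$$
\langle\nu(P_j),P_j\rangle\to0,\tag{5}
$$
and that
$$
P_j\to0,\quad\nu(P_j)\to I/\sqrt n\qquad\text{if }\kappa(P_j)\text{ is bounded}.\tag{6}
$$
For (5), note that $\langle I+u^3P^{-2},P\rangle\le2\operatorname{tr}P$ and
$$\|I+u^3P^{-2}\|\ge\max\bigl\{1,\ (\operatorname{tr}P-u)^2/(n^2u^3)\bigr\}.$$
The first lower bound handles subsequences with $\operatorname{tr}P_j\to0$. The second handles those with trace bounded away from zero. For (6), use $\operatorname{tr}P^{-1}\le n^2\kappa/\operatorname{tr}P\le n^2\kappa/u$. This gives $\operatorname{tr}P=u+O(u^2)$ and $u^3P^{-2}=O(u)$.

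**Step 2: the metric.** Let $\Pi_P$ be the orthogonal projection onto $\nu(P)^\perp$, and let $E_1,\dots,E_d$ be an orthonormal basis of $\mathrm{Sym}(n)$. By a partition of unity, choose a smooth function $a$ with
$$\frac1{8nd\,\omega(\kappa(P))}\le a(P)\le\frac1{4nd\,\omega(\kappa(P))}.$$
Define the vector fields $Z_i^\pm=\nu\pm\Pi E_i/(2\sqrt a)$. For $j\ge1$, let $C_j\ge1$ bound $3/a$, $\|Z_i^\pm\|$ and $\|DZ_i^\pm\|_{\rm op}$ on the compact set
$$\mathcal C_j=\{P:\ 2^{-j-1}\le u(P)\le2^{-j},\ \|P\|\le j\},$$
and put $m_j=\lceil jC_j^2\rceil$.

Choose a smooth strictly decreasing function $\psi$ on $(0,\infty)$ with $\psi(2^{-j-1})-\psi(2^{-j})=m_j$. Choose a smooth $1$-periodic curve $w$ in the closed unit ball of $\mathrm{Sym}(n)$ that passes through all $\pm E_i$. With $W=\Pi_P\,w(\psi(u(P)))$, define
$$
A_PX=\Pi_PX+a\langle\nu,X\rangle\nu+\tfrac12\sqrt a\,\bigl(\langle W,X\rangle\nu+\langle\nu,X\rangle W\bigr).
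$$
The form $\langle X,A_PX\rangle$ lies between $\frac12$ and $\frac32$ times $\|\Pi_PX\|^2+a\langle\nu,X\rangle^2$. Hence $A_P$ defines a metric with $\chi_g\le3/a\le24nd\,\omega(\kappa)$. Along a descent trajectory,
$$
\dot u\le0\iff\bigl\langle\nu+W/(2\sqrt a),\nabla f\bigr\rangle\ge0.\tag{7}
$$

**Step 3: crossing a layer.** Take a bounded descent trajectory. If $\inf u>0$ or $\inf\|\nabla f\|=0$ along it, then it has an accumulation point with zero gradient, which is a KKT point. So assume that $\inf u=0$ and $\|\nabla f\|\ge c>0$.

For each large $j$, the trajectory contains an arc in $\mathcal C_j$ running from $u=2^{-j}$ to $u=2^{-j-1}$. By (3), this arc has length $O(\sqrt{C_j})$, with a constant independent of $j$. Divide it at the first times at which $\psi(u)$ has increased by $1,2,\dots,m_j$. One of the resulting pieces has length $O(\sqrt{C_j}/m_j)$. Let $P_j$ be its starting point.

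The arc has $\dot u\le0$ whenever it reaches a lower level of $u$ for the first time. The levels first reached during our piece cover a full period of $w$. By (7), each function $\langle Z_i^\pm,\nabla f\rangle$ is therefore nonnegative somewhere on the piece. Its variation over the piece is $O(C_j^{3/2}/m_j)=O(1/j)$. Thus, at $P_j$,
$$
\frac{|\langle E_i,\Pi\nabla f\rangle|}{2\sqrt a}\le\langle\nu,\nabla f\rangle+O(1/j),\qquad i=1,\dots,d.\tag{8}
$$

**Step 4: the limit.** Pass to a subsequence along which $P_j\to\bar P$, $\nu(P_j)\to\bar\nu$ and $a(P_j)\to\bar a$, and along which $\kappa(P_j)$ is bounded or tends to infinity. By (8),
$$\nabla f(\bar P)=\gamma\bar\nu+R,\qquad\gamma\ge0,\qquad\|R\|\le2\sqrt{d\bar a}\,\gamma.$$

If $\kappa(P_j)\to\infty$, then $\bar a=0$. Hence $\nabla f(\bar P)=\gamma\bar\nu\succeq0$, and this matrix is orthogonal to $\bar P$ by (5).

If $\kappa(P_j)$ is bounded, then $\bar P=0$ and $\bar\nu=I/\sqrt n$ by (6). Since $\|R\|\le\gamma/\sqrt n$, we again have $\nabla f(\bar P)\succeq0$. In both cases $\bar P$ is a KKT point.

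If $f$ is as in Definition 2, its trajectories are bounded and its only KKT point is $P^\star$. Since $f$ decreases along trajectories, they converge to $P^\star$. The conformal change in Section 2 makes the metric complete. ∎

## 4 Global Convergence under Invariant and Closed-Form Metrics

In this section, we prove part 2 of Theorem 1. Near a matrix $\bar P\succeq0$ of rank $n-1$, the eigenvalue $\delta(P)$ is simple. Its gradient is the corresponding eigenprojection $N(P)$. We write $\bar N=N(\bar P)$.

**Lemma 4 (Test quadratics).** *Let $U\perp\bar N$ have unit norm, and let $0<\varepsilon<1/4$. For all small $s>0$, there is a quadratic $f_0$ with a positive definite minimizer such that*
$$\nabla^2f_0=H:=\mathrm{Id}+\varepsilon(U\otimes\bar N+\bar N\otimes U),\qquad\nabla f_0(\bar P)=s\bigl(U+\tfrac\varepsilon2\bar N\bigr).$$

*Proof.* The minimizer is $P^\star=\bar P-sH^{-1}(U+\frac\varepsilon2\bar N)$. Its smallest eigenvalue is $s\varepsilon/(2(1-\varepsilon^2))+O(s^2)$, which is positive for small $s$. ∎

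### 4.1 Lower bounds

**Proposition 5 (Jamming criterion).** *Suppose that $A_PN(P)/\|A_PN(P)\|$ has a limit as $P\to\bar P$ in $\mathrm{Sym}_{++}(n)$. Suppose also that, near $\bar P$,*
$$\|A_P\|_{\rm op}\le K(\delta(P))\,\|A_PN(P)\|,$$
*where $K$ is nonincreasing and integrable at $0$.*

*Then, for each $\varepsilon\in(0,1/4)$, there are a quadratic $f_0$ as in Lemma 4, a closed ball $B$ not containing its minimizer, and a nonempty open set of initial points whose descent trajectories stay in $B$. From these initial points, every positive definite sequence*
$$P_{k+1}=P_k-t_k\operatorname{grad}f_0(P_k),\qquad t_k>0,$$
*also stays in $B$.*

*Proof.* The limit is a unit matrix whose inner product with $\bar N$ is nonnegative. It can be written as $b_1U+b_2\bar N$, with $b_1,b_2\ge0$ and $U\perp\bar N$ of unit norm. Apply Lemma 4 with this $U$.

The limit then has positive inner product with $\nabla f_0(\bar P)$. Hence $\langle A_PN,\nabla f_0\rangle\ge c\|A_PN\|$ for some $c>0$ and all $P\succ0$ in a small closed ball $B$ about $\bar P$. We take $B$ small enough to exclude the minimizer. On this set, $V=-A_P\nabla f_0(P)$ satisfies
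$$
0<\|V\|\le-C\,K(\delta)\langle N,V\rangle.\tag{9}
$$

Along a trajectory, $\dot\delta=\langle N,V\rangle$. Its length up to the first exit from $B$ is therefore at most $C\int_0^{\delta(P_0)}K$. This tends to zero as $P_0\to\bar P$, so trajectories starting close enough to $\bar P$ never exit.

For a step $P_+=P+tV\succ0$, we have
$$\delta(P_+)\le\langle N,P_+\rangle=\delta(P)+t\langle N,V\rangle.$$
By (9) and the monotonicity of $K$, this gives $\|P_+-P\|\le C\int_{\delta(P_+)}^{\delta(P)}K$. Summing yields the same bound on the total length. ∎

An invariant metric may oscillate near the boundary, so the limit in Proposition 5 need not exist. In that case we construct the bad trajectory backward from the boundary.

**Theorem 6 (Global convergence forces linear growth).** *Let $g$ be closed-form or invariant, with a profile for which (1) fails. Then $g$ is not globally convergent. The objective witnessing this can have its Euclidean Hessian uniformly as close to the identity as desired.*

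*Proof.* By (4), $\chi_g\le K(\delta)$ on each bounded set, and $J(\delta):=\int_0^\delta K$ is finite.

**Closed-form metrics.** The map $\beta(P)=A_PN/\|A_PN\|$ is bounded, continuous and definable on the part of $\mathrm{Sym}_{++}(n)$ where $\delta$ is simple. Its graph has dimension $d$.

We use two facts about definable sets [15, Chapter 4]. The frontier of a nonempty set has smaller dimension than the set. A set whose fibers over a base of dimension $d-1$ are all infinite has dimension at least $d$.

The positive semidefinite matrices of rank $n-1$ form a set of dimension $d-1$. Hence the frontier of the graph has a finite fiber over one such matrix $\bar P$. This fiber is the cluster set
$$\bigcap_{\rho>0\text{ small}}\overline{\beta\bigl(\{P\succ0:\|P-\bar P\|<\rho\}\bigr)}.$$
It is a decreasing intersection of nonempty compact connected sets, so it is connected. It is therefore a single point, and $\beta$ has a limit at $\bar P$. Since $\|A_P\|_{\rm op}\le\chi_g\|A_PN\|$, Proposition 5 applies.

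**Invariant metrics: the objective.** Let $\bar P=\operatorname{diag}(\bar\lambda)$ with $\bar\lambda=(n-1,\dots,1,0)$. Near $\bar P$, the eigenvalues $\lambda_1>\dots>\lambda_n=\delta$ and their eigenprojections $N_1,\dots,N_n$ are smooth. Put
$$R(P)=\sum_i\bar\lambda_iN_i(P).$$
Then $\|P-R(P)\|=|\lambda(P)-\bar\lambda|$, and $DR(\bar P)$ is the projection onto the off-diagonal matrices.

Take $f_0$ from Lemma 4 with an off-diagonal $U$. Define $\gamma_i^0(P)=\langle N_i(P),\nabla f_0(P)\rangle$ and
$$e(P)=\sum_{i<n}(\lambda_i(P)-\bar\lambda_i)\,\gamma_i^0(R(P)).$$
For $i<n$, the function $\gamma_i^0\circ R$ vanishes at $\bar P$. Its differential there is $O(s)$, because $\langle N_i(\bar P),HX\rangle=0$ for off-diagonal $X$. Thus $e(\bar P)=0$, $\nabla e(\bar P)=0$ and $\nabla^2e(\bar P)=O(s)$.

Let $\zeta$ be a smooth cutoff supported in the unit ball and equal to $1$ near $0$. Set
$$f(P)=f_0(P)-\zeta\bigl((P-\bar P)/\rho\bigr)e(P).$$
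The Hessian of the correction is bounded by a constant times $\sup_{\|P-\bar P\|\le\rho}\|\nabla^2e\|_{\rm op}$. Choosing first $s$ and then $\rho$ small gives $\|\nabla^2f-\mathrm{Id}\|_{\rm op}\le2\varepsilon$, with $f=f_0$ near $P^\star$. So $f$ is strongly convex with minimizer $P^\star\succ0$.

Let $\gamma_i=\langle N_i,\nabla f\rangle$ and $\gamma'=(\gamma_1,\dots,\gamma_{n-1},0)$. Moving $P$ in the direction $N_i$ changes only $\lambda_i$ and fixes $R$. Hence $\gamma_i=\gamma_i^0-\gamma_i^0\circ R$ near $\bar P$ for $i<n$, and $\gamma_n=\gamma_n^0$. On a closed ball $B\not\ni P^\star$ about $\bar P$, we obtain constants $0<c\le C_0$ with
$$
|\gamma'|\le C_0|\lambda-\bar\lambda|,\qquad\gamma_n\ge c,\qquad\|\nabla f\|\le C_0.\tag{10}
$$

**Invariant metrics: the trajectory.** By invariance, $A_P$ commutes with conjugation by each reflection $I-2N_i$. It therefore preserves their common fixed space, which is $\operatorname{span}(N_1,\dots,N_n)$. Along the *ascent* flow $\dot P=A_P\nabla f$, it follows that
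$$\dot\lambda=D\gamma,\qquad D_{ij}=\langle N_i,A_PN_j\rangle,\qquad\|D\|_{\rm op}\le\|A_P\|_{\rm op}\le KD_{nn},$$
where $K=K(\delta)$.

Suppose that
$$
P\in B,\qquad C_0\sqrt{K(\delta)}\,|\lambda-\bar\lambda|\le c/2.\tag{11}
$$
Then (10) gives $(\gamma'^\top D\gamma')^{1/2}\le\frac12\sqrt{D_{nn}}\,\gamma_n$. The Cauchy–Schwarz and triangle inequalities for the form $D$ yield
$$\dot\delta\ge\tfrac12D_{nn}\gamma_n>0,\qquad(\gamma^\top D\gamma)^{1/2}\le\tfrac32\sqrt{D_{nn}}\,\gamma_n.$$
Consequently,
$$|\dot\lambda|\le3\sqrt K\,\dot\delta,\qquad\|\dot P\|\le(2C_0/c)\,K\dot\delta.$$

Start the ascent flow at $\bar P+\xi\bar N$, with $\xi>0$ small. Since $K\ge1$ is nonincreasing, integration shows that, as long as (11) holds,
$$
\sqrt{K(\delta)}\,|\lambda-\bar\lambda|\le3\sqrt{K(\delta)}\int_0^\delta\sqrt K\le3J(\delta),\qquad\|P-\bar P\|\le(2C_0/c)J(\delta).
$$
Choose $\delta_0>0$ so small that these bounds imply (11) with strict margin whenever $\delta\le\delta_0$. By continuity, for every $\xi<\delta_0$ the ascent trajectory stays in $B$ until it reaches a point $P^\xi$ with $\delta(P^\xi)=\delta_0$. It does so in finite time, because $\dot\delta$ is bounded below by a positive constant for $\xi\le\delta\le\delta_0$.

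Reversing time, the descent trajectory from $P^\xi$ stays in $B$ until $\delta=\xi$. Let $P_0$ be a limit point of $P^\xi$ as $\xi\to0$. On any compact time interval, the descent trajectory from $P_0$ has $\delta$ bounded away from zero. By continuous dependence, it is a uniform limit there of trajectories lying in $B$. Thus it never leaves $B$, and it does not converge to $P^\star$. ∎

### 4.2 Matching constructions

One potential gives the remaining existence assertions of Theorem 1.

**Proposition 7 (Metrics attaining the thresholds).** *Let $\theta:[1,\infty)\to[1,\infty)$ be continuous and nondecreasing, with $\int_1^\infty\theta(t)t^{-2}dt=\infty$. Then:*

- *there is an invariant, globally convergent metric with profile $\theta$;*
- *there is an invariant, complete, flat metric with profile $\theta^2$ for which the trace is geodesically convex.*

*Proof.* Choose a smooth function $h$ on $(0,\infty)$ such that $h''(x)$ lies between $\frac12$ and $1$ times $\theta(\max\{1,1/(nx)\})$. By the integral condition, $h':(0,\infty)\to\mathbb R$ is an increasing bijection. With $s=\operatorname{tr}P$ and $\rho=P/s$, define
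$$\Psi(P)=s\log s+s\operatorname{tr}h(\rho).$$

For $X\in\mathrm{Sym}(n)$, put $X_0=X-(\operatorname{tr}X)\rho$. Differentiation gives
$$s\,D^2\Psi(P)[X,X]=(\operatorname{tr}X)^2+D^2(\operatorname{tr}h)(\rho)[X_0,X_0].$$
By the Daleckiĭ–Kreĭn formula [16], the eigenvalues of $D^2(\operatorname{tr}h)(\rho)$ are divided differences of $h'$ at eigenvalues of $\rho$. The spectrum of $\rho$ lies in $[1/(n\kappa(P)),1]$, so these divided differences lie in $[\frac12,\theta(\kappa(P))]$. Since $\|\rho\|\le1$ and $|\operatorname{tr}X|\le\sqrt n\|X\|$,
$$
\tfrac14\|X\|^2\le s\,D^2\Psi(P)[X,X]\le5n\,\theta(\kappa(P))\|X\|^2.\tag{12}
$$

The gradient has the form
$$Y=\nabla\Psi(P)=h'(\rho)+(\log s+c(\rho))I,\qquad c(\rho)=1+\operatorname{tr}h(\rho)-\langle h'(\rho),\rho\rangle.$$
Given $Y\in\mathrm{Sym}(n)$, there is a unique $m\in\mathbb R$ with $\operatorname{tr}\,(h')^{-1}(Y-mI)=1$. This determines $\rho$, and then $s$. Hence $\nabla\Psi$ is a diffeomorphism onto $\mathrm{Sym}(n)$. The Legendre transform is
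$$\Psi^*(Y)=\langle Y,P\rangle-\Psi(P)=\operatorname{tr}P.$$
It has gradient $P$ and a positive definite Hessian.

First take $M_P=\nabla^2\Psi(P)$. This metric is invariant and has profile $\theta$ by (12). Its descent trajectories satisfy $\dot Y=-\nabla f(P)$. For $f$ as in Definition 2,
$$\tfrac d{dt}\bigl(\Psi^*(Y)-\langle Y,P^\star\rangle\bigr)=-\langle\nabla f(P),P-P^\star\rangle\le0.$$
The function in parentheses is strictly convex in $Y$ and attains its minimum at $\nabla\Psi(P^\star)$, so its sublevel sets are compact. Thus $P$ stays in a compact subset of $\mathrm{Sym}_{++}(n)$ and converges to $P^\star$.

Next take $M_P=(\nabla^2\Psi(P))^2$. This invariant metric has profile $\theta^2$. It is the pullback of the Euclidean metric under $\nabla\Psi$, so it is complete and flat. Its geodesics are straight lines in $Y$, along which $\operatorname{tr}P=\Psi^*(Y)$ is convex. ∎

Taking $\theta=\omega$ completes the proof of part 2 of Theorem 1. Taking $\theta=\sqrt\omega$ proves sufficiency in parts 3 and 4.

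### 4.3 Example: the Alpha-Procrustes metrics

We recall the formulas from [6]. In an eigenbasis of $P$, the operator $M_P$ of $\mathrm{AP}_\alpha$, $\alpha\neq0$, multiplies the $(i,j)$ entry by
$$m_{ij}=\frac{(\lambda_i^{2\alpha}-\lambda_j^{2\alpha})^2}{2\alpha^2(\lambda_i-\lambda_j)^2(\lambda_i^{2\alpha}+\lambda_j^{2\alpha})},$$
with the value $\lambda_i^{2\alpha-2}$ when $\lambda_i=\lambda_j$. For $\alpha=1$, we have $\frac12\le m_{ij}\le1$. Writing $|X|=(XX^\top)^{1/2}$, the $\mathrm{AP}_1$ geodesics are
$$
\operatorname{Exp}_P(tV)=|(I+tY)P|,\qquad Y_{ij}=\frac{\lambda_i+\lambda_j}{\lambda_i^2+\lambda_j^2}V_{ij}.\tag{13}
$$
The geodesic exists in $\mathrm{Sym}_{++}(n)$ on $[0,t]$ exactly when $I+tY\succ0$.

**Corollary 8 (Failure beyond BW).** *For every $\alpha>1/2$, the conclusion of Proposition 5 holds for $\mathrm{AP}_\alpha$. For $\alpha=1$, it also holds for the iteration $P_{k+1}=\operatorname{Exp}_{P_k}(-t_k\operatorname{grad}f_0(P_k))$, with any steps $t_k>0$ for which the geodesics exist.*

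*Proof.* We have $A_PN=\delta^{2-2\alpha}N$. All other weights are bounded above and away from zero near a matrix of rank $n-1$. Thus Proposition 5 applies with $K(\delta)=C\delta^{-\max\{0,\,2-2\alpha\}}$.

Let $\alpha=1$, $N=zz^\top$ and $P_+=\operatorname{Exp}_P(tV)$. Since $I+tY\succ0$,
$$
\frac1{\delta(P_+)}=\|P^{-1}(I+tY)^{-1}\|_{\rm op}\ge\frac{z^\top(I+tY)^{-1}z}{\delta(P)}\ge\frac1{\delta(P)+t\langle N,V\rangle}.
$$
The bounds on $m_{ij}$ also give $\|P_+-P\|\le\sqrt2\,t\|V\|$. The last paragraph of the proof of Proposition 5 now applies, with $C$ replaced by $\sqrt2\,C$. ∎

## 5 Curvature and Geodesic Convexity under Complete Metrics

In this section, we prove necessity in parts 3 and 4 of Theorem 1. By the Hopf–Rinow theorem, the distance from a fixed point in a complete metric tends to infinity as $P$ approaches a singular matrix.

**Theorem 9 (Nonnegative curvature forces quadratic growth).** *If a complete metric with nonnegative Ricci curvature has profile $\omega$, then (2) holds.*

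*Proof.* Let $r(P)$ be the Riemannian distance from $I$, and put $\varrho=1/((2+r)\log(2+r))$. By the Bishop–Gromov inequality [17], balls of radius $R$ have volume $O(R^d)$. Summing over dyadic annuli gives
$$
\int\varrho^d\,d\mathrm{vol}_g\le C\sum_{m\ge1}m^{-d}<\infty.\tag{14}
$$

Let $\Sigma$ be a nonempty bounded open piece of the hypersurface of positive semidefinite matrices of rank $n-1$. The map $(y,\delta)\mapsto y+\delta I$ is injective on $\Sigma\times(0,1)$. Its Euclidean Jacobian is $\langle I,N(y)\rangle=1$. Put $\Lambda=\lambda_{\max}(M_P)^{1/2}$. On the image of this map, (4) gives
$$\sqrt{\det M_P}\ge\Lambda^dK(\delta)^{-(d-1)/2}.$$

Fix $y\in\Sigma$. Along $\delta\mapsto y+\delta I$, the function $\log\log(2+r)$ tends to infinity as $\delta\to0$. It is locally Lipschitz, with derivative at most $\sqrt n\,\varrho\Lambda$ in absolute value. By Hölder's inequality,
$$
\infty=\int_0^1\varrho\Lambda\,d\delta\le\Bigl(\int_0^1\varrho^d\sqrt{\det M_P}\,d\delta\Bigr)^{1/d}\Bigl(\int_0^1\sqrt K\,d\delta\Bigr)^{(d-1)/d}.
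$$
If (2) fails, the last factor is finite. The first factor is then infinite for every $y\in\Sigma$, and integration over $\Sigma$ contradicts (14). ∎

**Theorem 10 (Geodesic convexity forces quadratic growth).** *Let $g$ be complete with profile $\omega$. Suppose that some smooth $f$ on $\mathrm{Sym}(n)$ is geodesically convex on $\mathrm{Sym}_{++}(n)$, and that $f(\bar P)>f(P_0)$ for some singular $\bar P\succeq0$ and some $P_0\succ0$. Then (2) holds.*

*Proof.* Let $P=\bar P+\delta I$, and let $r(\delta)$ be its Riemannian distance from $P_0$. For small $\delta$, convexity along a minimizing geodesic gives
$$0<c\le f(P)-f(P_0)\le r\,\|\operatorname{grad}f(P)\|_g\le Cr\,\lambda_{\min}(M_P)^{-1/2}.$$
By (4), $\lambda_{\max}(M_P)\le C'K(\delta)r^2$. Hence $|(\log r)'|\le C''\sqrt{K(\delta)}$ almost everywhere. If (2) fails, then $r$ stays bounded as $\delta\to0$, contrary to completeness. ∎

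The condition $f(\bar P)>f(P_0)$ can be met for $\operatorname{tr}(CP)$ with $0\ne C\succeq0$, and for every strongly convex objective with a positive definite minimizer. The case $C=I$ completes the proof of Theorem 1.

## 6 Implications for Fixed-Step Steepest Descent under the $\mathrm{AP}_1$ Metric

Corollary 8 assumes that each step follows a geodesic inside the cone. Formula (13), however, remains meaningful when $I+tY$ is indefinite. The factor $(I+tY)P$ then passes through a singular matrix, and its modulus is reflected back into the cone. We show that this reflection restores global convergence.

For $P\succeq0$ and $G\in\mathrm{Sym}(n)$, define in an eigenbasis of $P$
$$Z_P(G)_{ij}=\frac{2\lambda_j}{\lambda_i+\lambda_j}G_{ij},$$
where the factor is $1$ if $\lambda_i=\lambda_j=0$. Then $Z_P(G)+Z_P(G)^\top=2G$ and $\|Z_P(G)\|\le\sqrt2\|G\|$. Substituting $tV=-\eta\operatorname{grad}f(P_k)$ into (13) gives
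$$
P_{k+1}=\bigl|P_k-\eta Z_{P_k}(\nabla f(P_k))\bigr|.\tag{15}
$$

A step of (15) may increase $f$. We therefore track a smoothed version of $P$ over many steps. For $\tau>0$, let
$$\varphi_\tau(\lambda)=\frac{\lambda^2}{\lambda+\tau},\qquad\text{so that}\qquad0\le\lambda-\varphi_\tau(\lambda)\le\tau\quad(\lambda\ge0).$$
Let $\mathcal K_{\tau,P}$ be entrywise multiplication, in an eigenbasis of $P$, by
$$
k_{ij}=\Bigl(1-\frac{\tau^2}{(\lambda_i+\tau)(\lambda_j+\tau)}\Bigr)\frac{2(\lambda_i^2+\lambda_j^2)}{(\lambda_i+\lambda_j)^2},\tag{16}
$$
with $k_{ij}=0$ if $\lambda_i=\lambda_j=0$. We have $0\le k_{ij}\le2$, and $k_{ij}\ge\frac12$ whenever $\max\{\lambda_i,\lambda_j\}\ge\tau$.

**Lemma 11 (One reflected step).** *Let $P\succeq0$, $\|G\|=1$, $\|G'-G\|\le\varepsilon\le1/4$ and $P_+=|P-Z_P(G')|$. For every $\tau>0$,*
$$
\|\varphi_\tau(P_+)-\varphi_\tau(P)+\mathcal K_{\tau,P}G\|\le2\varepsilon+5/\tau.\tag{17}
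$$
*Suppose also that $\lambda_{\min}(G)=-s<0$, with unit eigenvector $v$, and that $\varepsilon\le s/4$. Put $\sigma=2/s$ and $w(P)=v^\top\varphi_\sigma'(P)v$. Then*
$$
v^\top\bigl(\varphi_\sigma(P_+)-\varphi_\sigma(P)\bigr)v\ge\tfrac s2\,w(P)-2\varepsilon,\tag{18}
$$
$$
w(P)+w(P_+)\ge s^4/1088.\tag{19}
$$

The proof is given in Appendix A.

**Theorem 12 (Global linear convergence of the $\mathrm{AP}_1$ update).** *Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient on $\mathrm{Sym}(n)$, and suppose that $\nabla f(P^\star)=0$ for some $P^\star\succeq0$. Put*
$$s_0=\frac{\mu}{8L\sqrt n},\qquad\beta=\frac{s_0^5}{4352},\qquad\varepsilon=\frac{\beta^2}{128},$$
*and let $T$ be the least even integer with $T\ge\sqrt n/\varepsilon^2$. For every $P_0\succeq0$ and $0<\eta\le\varepsilon/(4LT)$, the iterates (15) satisfy*
$$\|P_k-P^\star\|^2\le\frac{2L}{\mu}\,e^{-12\varepsilon\mu\eta k}\,\|P_0-P^\star\|^2.$$

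With the largest admissible step, the number of iterations needed to halve the error is thus polynomial in $n$ and $L/\mu$. It does not depend on $P_0$ or $P^\star$.

*Proof.* We analyze $T$ consecutive steps. Assume that $g_0=\|\nabla f(P_0)\|>0$, since otherwise the iterates are constant.

The Araki–Yamagami inequality [18] states that $\bigl\||X|-|X'|\bigr\|\le\sqrt2\|X-X'\|$. It gives $\|P_{k+1}-P_k\|\le2\eta\|\nabla f(P_k)\|$. By induction, for $k\le T$,
$$
\|P_k-P_0\|\le4T\eta g_0,\qquad\|\nabla f(P_k)-\nabla f(P_0)\|\le\varepsilon g_0.\tag{20}
$$

Rescale the iterates and $P^\star$ by $1/(\eta g_0)$, and put $G=\nabla f(P_0)/g_0$. Since $Z_P$ is unchanged by scaling $P$, each step has the form in Lemma 11. Let $\tau=1/\varepsilon$ and $\mathcal K_k=\mathcal K_{\tau,P_k}$. Note that $\tau\sqrt n\le\varepsilon T$. We claim that
$$
\sum_{k<T}\|\mathcal K_kG\|\ge\beta T/2.\tag{21}
$$

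**Case 1: $\lambda_{\min}(G)=-s\le-s_0$.** Sum (18), and apply (19) to consecutive pairs of iterates. This gives
$$v^\top\bigl(\varphi_\sigma(P_T)-\varphi_\sigma(P_0)\bigr)v\ge(\beta-2\varepsilon)T.$$
Since $\sigma\le\tau$, we have $0\le\varphi_\sigma-\varphi_\tau\le\tau$. Replacing $\sigma$ by $\tau$ therefore costs at most $\tau\le\varepsilon T$. By (17), the sum in (21) is at least $(\beta-10\varepsilon)T\ge\beta T/2$.

**Case 2: $\lambda_{\min}(G)>-s_0$.** In the rescaled variables, let $e=\|P_0-P^\star\|$ and $\Delta=P_k-P^\star$. Then $e\ge1/(\eta L)\ge4T/\varepsilon$. Strong convexity and (20) give
$$\langle G,\Delta\rangle\ge(\mu/L-\varepsilon)e,\qquad\|\Delta\|\le2e.$$
Let $F$ be the spectral projection of $P_k$ onto eigenvalues below $\tau$. Since $P^\star\succeq0$, we have $F\Delta F\preceq\tau I$. Splitting $G$ into its positive and negative parts yields
$$\langle G,F\Delta F\rangle\le\tau\sqrt n+2\sqrt n\,s_0e\le\bigl(\varepsilon+\mu/(4L)\bigr)e.$$
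It follows that $\|G-FGF\|\ge\mu/(4L)$. By (16), $\|\mathcal K_kG\|\ge\mu/(8L)\ge\beta$. This proves (21).

Since $0\le k_{ij}\le2$, we have $\langle G,\mathcal K_kG\rangle\ge\frac12\|\mathcal K_kG\|^2$. By (21) and the Cauchy–Schwarz inequality, $\sum_{k<T}\langle G,\mathcal K_kG\rangle\ge\beta^2T/8=16\varepsilon T$. Now (17) and the bound $0\le\lambda-\varphi_\tau(\lambda)\le\tau$ give
$$\langle G,P_T-P_0\rangle\le-16\varepsilon T+7\varepsilon T+\tau\sqrt n\le-8\varepsilon T.$$

Return to the original scale. By smoothness and (20),
$$f(P_T)-f(P_0)\le-8\varepsilon T\eta g_0^2+8LT^2\eta^2g_0^2\le-6\varepsilon T\eta g_0^2.$$
Since $g_0^2\ge2\mu(f(P_0)-f(P^\star))$, each block of $T$ steps multiplies the objective gap by at most $e^{-12\varepsilon\mu\eta T}$. Within a block, (20) shows that the distance to $P^\star$ grows by a factor of at most $1+\varepsilon$. The gap lies between $\mu/2$ and $L/2$ times the squared distance, and $(1+\varepsilon)^2e^{12\varepsilon\mu\eta T}\le2$. The stated bound follows. ∎

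## 7 Conclusion

We determined the best Hessian conditioning that a Riemannian metric on the SPD cone can have under four global requirements. Bounded conditioning is incompatible with global convergence of descent trajectories, although arbitrarily slow growth is compatible with it. Among invariant or closed-form metrics, global convergence requires the exponent one of BW. Among complete metrics, nonnegative curvature or geodesic convexity of the trace requires the exponent two of LE and AI. The fixed-step $\mathrm{AP}_1$ method avoids these obstructions by reflecting at the boundary.

The positive results have quantitative limits. The metric of Theorem 3 oscillates rapidly and comes with no global rate. The polynomial in Theorem 12 has very high degree, and it does not justify practical step sizes. It remains open whether (15) converges globally with a step of order $1/L$.

## Appendix A Proof of Lemma 11

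Write $Z=Z_P(G')$, so that $\|Z\|^2\le25/8$. We use the representation
$$
\varphi_\tau(\lambda)=\int_0^\infty\frac{\lambda^2}{\lambda^2+t^2}\,d\nu_\tau(t),\qquad d\nu_\tau(t)=\frac2\pi\frac{t^2}{t^2+\tau^2}\,dt.\tag{22}
$$
Thus $\varphi_\tau(|X|)=\int\Phi_t(X)\,d\nu_\tau(t)$, where $\Phi_t(X)=I-t^2(XX^\top+t^2I)^{-1}$.

**Proof of (17).** We have
$$D\Phi_t(P)[Z]=t^2(P^2+t^2I)^{-1}(ZP+PZ^\top)(P^2+t^2I)^{-1}.$$
The $(i,j)$ entry of $ZP+PZ^\top$ is $2(\lambda_i^2+\lambda_j^2)G'_{ij}/(\lambda_i+\lambda_j)$, or zero if both eigenvalues vanish. By (22), integration multiplies it by $(\varphi_\tau(\lambda_i)-\varphi_\tau(\lambda_j))/(\lambda_i^2-\lambda_j^2)$, interpreted as a limit when $\lambda_i=\lambda_j$. Hence
$$\int D\Phi_t(P)[Z]\,d\nu_\tau(t)=\mathcal K_{\tau,P}G'.$$

The matrix $I-\Phi_t(X)$ is the upper left block of $t\operatorname{Im}(\mathcal X-\mathrm itI)^{-1}$, where
$$\mathcal X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.$$
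These resolvents have operator norm at most $1/t$. Applying the resolvent identity twice gives
$$\|\Phi_t(P-Z)-\Phi_t(P)+D\Phi_t(P)[Z]\|\le\sqrt2\,\|Z\|^2/t^2\le5/t^2.$$
Finally, $\int t^{-2}d\nu_\tau=1/\tau$ and $\|\mathcal K_{\tau,P}(G'-G)\|\le2\varepsilon$. This proves (17).

**Proof of (18).** For every $X$,
$$v^\top\Phi_t(X)v=\max_y\bigl(2v^\top Xy-|Xy|^2-t^2|y|^2\bigr).$$
At $X=P$, the maximizer is $y_t=(P^2+t^2I)^{-1}Pv$. Using this same vector at $X=P-Z$ gives
$$v^\top\bigl(\Phi_t(P-Z)-\Phi_t(P)\bigr)v\ge-v^\top D\Phi_t(P)[Z]\,v-|Zy_t|^2.$$

Dividing (22) by $\lambda^2$ and differentiating shows that
$$\int\frac{\lambda^2}{(\lambda^2+t^2)^2}\,d\nu_\sigma(t)=\frac{\lambda}{2(\lambda+\sigma)^2}\le\frac{\varphi_\sigma'(\lambda)}{4\sigma}.$$
Since $\|Z\|\le2$, we obtain $\int|Zy_t|^2d\nu_\sigma\le w(P)/\sigma=\frac s2w(P)$. It remains to prove that
$$
-v^\top(\mathcal K_{\sigma,P}G)v\ge s\,w(P).\tag{23}
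$$

Put $p_i=\sigma/(\lambda_i+\sigma)$ and $q_i=1-p_i$. The coefficients (16), with $\tau=\sigma$, satisfy
$$2-k_{ij}=2p_ip_j+4q_iq_j\Bigl(\frac{\lambda_i\lambda_j}{(\lambda_i+\lambda_j)^2}+\frac{\sigma}{\lambda_i+\lambda_j}\Bigr),$$
where the second term is zero if $\lambda_i\lambda_j=0$. The Cauchy matrix $(1/(\lambda_i+\lambda_j))$, indexed by the positive eigenvalues, is positive semidefinite. By the Schur product theorem, so is $(2-k_{ij})$.

Now $B=G+sI$ satisfies $B\succeq0$ and $Bv=0$. The Schur product theorem gives $\mathcal K_{\sigma,P}B\preceq2B$, and therefore $v^\top(\mathcal K_{\sigma,P}B)v\le0$. Since $\mathcal K_{\sigma,P}I=\varphi_\sigma'(P)$, this is (23).

**Proof of (19).** Let $v'$ and $v''$ be the projections of $v$ onto the spectral subspaces of $P$ and $P_+$, respectively, for eigenvalues below $s/8$. Then
$$|Pv'|\le s/8,\qquad|(P-Z)^\top v''|=|P_+v''|\le s/8.$$
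Hence $|v''^\top Zv'|\le s/4$. On the other hand, $|v^\top Zv|=|v^\top G'v|\ge3s/4$. Since $\|Z\|\le2$, one of $|v-v'|$ and $|v-v''|$ is at least $s/8$.

For $\lambda\ge s/8$, we have $\varphi_\sigma'(\lambda)\ge\lambda/(\lambda+\sigma)\ge s^2/17$, because $s\le1$. Thus one of $w(P)$ and $w(P_+)$ is at least $s^4/(64\cdot17)$, and both are nonnegative. ∎
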